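# Riemannian trust regions with finite-difference Hessians converge superlinearly if the difference step shrinks fast enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** RTR-FD is the Riemannian trust-region method with Hessian-vector products replaced by finite differences of the gradient. Boumal proved that its gradients tend to zero. He left open whether it converges superlinearly, and whether the cheaper variant used in practice converges at all. Both questions are delicate because the difference operator is nonlinear.

We answer both. The cheaper variant is globally convergent. With a constant difference step $\alpha$, superlinear convergence fails: the worst-case linear factor is proportional to $\alpha$ at nondegenerate minimizers, and does not even tend to zero with $\alpha$ at non-isolated ones. If the step is a small multiple of the inner tolerance, RTR-FD converges superlinearly under the Polyak–Łojasiewicz condition, with the order known for exact Hessians. A step that merely tends to zero is not enough.

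## 1 Introduction

Let $f$ be a differentiable function on a Riemannian manifold $\mathcal M$ of dimension $d$. The Riemannian trust-region method (RTR) [1] minimizes $f$ through a sequence of models

$$m_k(\eta)=\langle g_k,\eta\rangle+\tfrac12\langle\eta,H_k[\eta]\rangle,\qquad g_k=\operatorname{grad}f(x_k),\quad \eta\in \mathrm T_{x_k}\mathcal M .$$

An inner solver seeks a step $\eta_k$ that decreases $m_k$ subject to $\|\eta\|_{P_k^{-1}}\le\Delta_k$. Here $P_k$ is a symmetric positive definite preconditioner, and $\|v\|_B^2=\langle v,Bv\rangle$. The step is judged by the ratio

$$\rho_k=\frac{f(x_k)-f(\mathrm{Retr}_{x_k}\eta_k)}{-m_k(\eta_k)} .$$

If $\rho_k>\rho'$, where $\rho'\in(0,1/4)$, then $x_{k+1}=\mathrm{Retr}_{x_k}\eta_k$. Otherwise $x_{k+1}=x_k$. The radius is divided by 4 if $\rho_k<1/4$. It becomes $\min(2\Delta_k,\bar\Delta)$ if $\rho_k>3/4$ and $\eta_k$ is a boundary point, and is otherwise unchanged.

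Boumal's RTR-FD [3] builds $H_k$ from gradients alone. Given a transporter and a difference step $\alpha_k>0$, it sets $H_k[0]=0$ and

$$H_k[\eta]=\frac{\|\eta\|}{\alpha_k}\Big(G_{x_k}\big(\alpha_k\eta/\|\eta\|\big)-G_{x_k}(0)\Big),\qquad G_x(v)=\mathrm{Transp}_{x\leftarrow \mathrm{Retr}_xv}\operatorname{grad}f(\mathrm{Retr}_xv).$$

In [3], $\alpha_k$ is constant. The operator $H_k$ is *radially linear*, meaning that $H_k[t\eta]=tH_k[\eta]$ for $t\ge0$, but it is not linear.

The inner solver is the modified truncated conjugate gradient method (tCG) of [3]. We run it with tolerance $\tau_k=\min(\|g_k\|^\theta,\bar\tau)$, where $\theta,\bar\tau>0$, for at most $N_k\ge1$ iterations. Below, the usual search directions are divided by $\langle r_j,Pr_j\rangle$, which does not change the iterates.

> **tCG.** Set $\eta^0=u_{-1}=0$ and $r_0=g$. For $j=0,\dots,N-1$:
>
> 1. Set $u_j=u_{j-1}-Pr_j/\langle r_j,Pr_j\rangle$, $h_j=H[u_j]$ and $w_j=1/\langle u_j,h_j\rangle$.
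> 2. If $\langle u_j,h_j\rangle\le0$ or $\|\eta^j+w_ju_j\|_{P^{-1}}\ge\Delta$, the *boundary is reached*: let $t_j>0$ solve $\|\eta^j+t_ju_j\|_{P^{-1}}=\Delta$. Otherwise let $t_j=w_j$.
> 3. Set $\eta^{j+1}=\eta^j+t_ju_j$ and $r_{j+1}=r_j+t_jh_j$.
> 4. (*Model test.*) If $m(\eta^{j+1})\ge m(\eta^j)$, return $\eta^j$.
> 5. If the boundary was reached, return the *boundary point* $\eta^{j+1}$.
> 6. (*Residual test.*) If $\|r_{j+1}\|\le\tau\|g\|$, return $\eta^{j+1}$.
>
> If the loop ends, return $\eta^N$.

We call this the *direct* variant. The *recursive* variant [3, §4] makes two substitutions that are exact only for symmetric linear $H$:

- In all model values, including the one in $\rho_k$, it replaces $H[\eta^j]$ by $r_j-g$.
- It evaluates $\|\eta^j+tu_j\|^2_{P^{-1}}$ by adding $2t\sum_{i<j}t_is_i+t^2s_j$ to the previous value, where $s_j=\sum_{i\le j}1/\langle r_i,Pr_i\rangle$.

Its steps may leave the trust region.

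The main theorem of [3] states that $g_k\to0$ for the direct variant. The recursive variant is treated there only under unproved hypotheses. Superlinear convergence is reported from experience and left open. Boumal, Absil and Cartis [4] later proved an $O(\epsilon^{-2})$ iteration bound that covers the direct variant.

The closest local result is by Rebjock and Boumal [14]. For $\theta\in(0,1)$, they prove that RTR with tCG has order $1+\theta$ under the Polyak–Łojasiewicz (PŁ) condition, which allows non-isolated minimizers. Their proof uses Krylov polynomials and needs $H_k$ to be symmetric and linear. Finite-difference Newton–Krylov methods are studied in [5, 9], in Euclidean space and at nonsingular solutions.

We prove global convergence of both variants (Theorem 1), and then determine the local rates. The table summarizes them for the direct variant, with $\theta<1$ and enough inner iterations. Here $\mu$ is the PŁ constant, and $M$ reduces to the Lipschitz constant of the Hessian in the Euclidean case.

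| Difference step | Nondegenerate minimizer | PŁ minimizer |
|---|---|---|
| small constant $\alpha$ | linear, worst-case factor $\Theta(M\alpha/\mu)$ | linear, worst-case factor between $1/4$ and $(1-\rho'/2)^{1/4}$ |
| $\Vert g_k\Vert^p$ with $0<p\le\theta$ | order $1+p$, which is sharp | only linear in the worst case, if $p<1/2$ |
| $\Vert g_k\Vert^p$ with $p>\theta$ | order $1+\theta$ | order $1+\theta$ |

The last entry (Theorem 3) holds for both variants, and extends the rate of [14] to nonlinear, nonsymmetric operators. In that regime, reaching $\|g_k\|\le\epsilon$ costs $O(\sqrt\kappa\log(1/\epsilon))$ gradients, where $\kappa$ is the condition number of the nonzero spectrum of the Hessian.

Throughout, arithmetic is exact and $g_k\neq0$ for all $k$, since the method stops otherwise.

## 2 Global convergence, with or without recurrences

**Assumption 1.** $f$ is bounded below. There are $\beta_0,\delta_0>0$ such that, for all $k$ and $\|\eta\|\le\delta_0$,

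$$f(\mathrm{Retr}_{x_k}\eta)\le f(x_k)+\langle g_k,\eta\rangle+\tfrac{\beta_0}2\|\eta\|^2,\qquad \|\operatorname{grad}f(\mathrm{Retr}_{x_k}\eta)\|\ge\|g_k\|-\beta_0\|\eta\|.$$

**Assumption 2.** The eigenvalues of all $P_k$ lie in an interval $[1/\beta_P,\beta_P]$.

**Assumption 3.** There is $\beta>0$ such that $\|H_k[\eta]\|\le\beta\|\eta\|$ for all $k$ and $\eta$.

These follow from the hypotheses of [3, Thm. 3]. Assumptions 1–3 and 6 of that paper give our first, its Assumption 5 gives our second, and the theorem itself gives our third. For variable $\alpha_k$, Assumption 3 holds whenever $\|G_{x_k}(v)-G_{x_k}(0)\|\le\beta\|v\|$ for $\|v\|\le\alpha_k$.

Write $\gamma_k=\min(\|g_k\|,1)$.

**Lemma 1.** *Under Assumptions 1–3, there is $b\in(0,\min(1,\Delta_0)]$ such that, in either variant:*

*(i) $-m_k(\eta_k)\ge b\gamma_k\min(\Delta_k,\gamma_k)$;*

*(ii) if $\Delta_k\le b\gamma_k$, then $\|\eta_k\|\le\sqrt{\beta_P}\Delta_k\le\delta_0$, the step is accepted, and $\Delta_{k+1}=2\Delta_k$.*

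*Proof.* Drop the index $k$. By radial linearity, the recurrences are exact in the first inner iteration. So $\eta^1$ minimizes the true model along the ray through $-Pg$, within the trust region. At $P^{-1}$-distance $t$ along this ray, the model equals $-t\|g\|_P+\chi t^2/2$ with $|\chi|\le\beta\beta_P$. Hence

$$-m(\eta^1)\ge\tfrac12\|g\|_P\min\big(\Delta,\|g\|_P/(\beta\beta_P)\big).$$

The model test ensures that the returned model value is at most $m(\eta^1)$, which gives (i).

If $\Delta\le\|g\|_P/(\beta\beta_P)$, then $\eta^1$ is a boundary point and is returned. If also $\sqrt{\beta_P}\Delta\le\delta_0$, then $1-\rho\le(\beta_0+\beta)\beta_P\Delta/\|g\|_P$. This gives (ii) for small enough $b\le\bar\Delta/2$. □

**Theorem 1.** *Under Assumptions 1–3, in either variant, there is $\sigma>0$ such that*

$$f(x_k)-\lim_{i\to\infty}f(x_i)\ge\sigma\gamma_k^2\quad\text{for all }k.$$

*In particular, $g_k\to0$. Moreover, for $\epsilon\in(0,1]$, we have $\|g_k\|\le\epsilon$ for some $k=O(\epsilon^{-2})$.*

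*Proof.* Fix $k$, and let $t=\gamma_k\min\big(b/2,1/(4\beta_0\sqrt{\beta_P})\big)$. We claim that some $i\ge k$ has $\Delta_i\ge t$ and $\gamma_i\ge\gamma_k/2$.

As long as $\Delta_i<t$ and $\gamma_i\ge\gamma_k/2$, Lemma 1(ii) applies and the radius doubles. The radii of these steps sum to less than $2t$. Together, the steps therefore reduce the gradient norm by at most $2\beta_0\sqrt{\beta_P}\,t\le\gamma_k/2$. The claim follows by induction.

At the point $x_i$, a rejection requires a radius larger than $b\gamma_i\ge t$. So the next accepted step has radius at least $t/4$. By Lemma 1(i), it decreases $f$ by at least $\rho'b\gamma_kt/8$, which proves the inequality.

The final count is the usual one [4]. Suppose $\|g_k\|>\epsilon$ for $k<K$. Lemma 1(ii) gives $\Delta_k\ge b\epsilon/4$ for $k\le K$. Each accepted step then gains at least $\rho'b^2\epsilon^2/4$, so their number $a$ is $O(\epsilon^{-2})$. Finally, $b\epsilon/4\le\Delta_K\le\Delta_02^a4^{a-K}$ bounds $K$. □

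The proof bounds a step's length only when tCG stops in its first iteration. This is why steps that leave the trust region do no harm.

## 3 tCG with nearly linear $H$'s

In this section we fix one tangent space, a vector $g\ne0$ and a radially linear $H$. We suppose that

> $H-A$ is $\varepsilon$-Lipschitz, where $\varepsilon>0$ and $A$ is a symmetric linear operator whose nonzero eigenvalues lie in $[\mu,L]$.

Let $\Pi$ be the orthogonal projector onto $\ker A$. Put

$$\kappa=L/\mu,\qquad \hat A=A+\mu\Pi,\qquad q(\eta)=\langle g,\eta\rangle+\tfrac12\langle\eta,A\eta\rangle .$$

Set $\nu=0$ if $A$ is invertible, and $\nu=\|\Pi g\|/\|g\|+19\varepsilon/\mu$ otherwise. From now on, $C$ and $c$ denote large and small positive constants that depend only on $\beta_P$.

In Lemmas 2–5 we take $P=\mathrm{Id}$. Consider first the untruncated recurrence, with $t_j=w_j$ and no tests. Whatever $H$ is, induction gives the classical identities

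$$\langle r_j,u_{j-1}\rangle=0,\qquad\langle r_j,u_j\rangle=-1,\qquad\|u_j\|^2=\sum_{i\le j}\|r_i\|^{-2}.\tag{1}$$

We regard this recurrence as CG for the positive definite $\hat A$, with errors $e_j=h_j-\hat Au_j$. Write $E_j=\langle r_j,\hat A^{-1}r_j\rangle$. We say that the first $n$ steps are *controlled* if $r_0,\dots,r_{n-1}\ne0$ and there are $\varepsilon_0\le\dots\le\varepsilon_{n-1}\le\mu/200$ with

$$\|e_j\|\le\varepsilon_j\|u_j\|,\qquad\sum_{j<n}\varepsilon_jw_j\|u_j\|^2\le\frac1{200}.\tag{2}$$

Controlled steps have $w_j>0$.

It is known that CG and Lanczos tolerate small errors on positive definite systems [8, 12, 6]. We need a version with the cumulative condition (2), because the kernel of $A$ makes our error bounds grow with $j$. The invariant $J$ below is modelled on the integrals of the discrete Neumann system [11]. Without errors, the potential $\Phi$ follows the Gauss–Radau recurrence of [10].

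**Lemma 2.** *If the first $n$ steps are controlled, there are numbers $\Phi_0,\dots,\Phi_n$ such that:*

*(a) $E_j/3\le\Phi_j\le3E_j$ for $j\le n$;*

*(b) $\mu\Phi_j\|u_j\|^2\le7$ for $j\le n$ with $r_j\neq0$;*

*(c) $\Phi_{j+1}\le\min\big(\Phi_j-w_j/2,\ e^{-1/\sqrt\kappa}\Phi_j\big)$ for $j<n$.*

*Moreover, if $0<t_j\le w_j$ for $j<n$, then $\ell=\sum_{j<n} t_j\|u_j\|$ satisfies*

$$\mu\ell^2\le56\sum_{j<n}t_j,\qquad\ell\le19\sqrt{E_0/\mu}\le19\|g\|/\mu.\tag{3}$$

*Proof.* Rescale $H$ and $A$ so that $\mu=2$. Then $Q=(\hat A-I)^{-1}$ satisfies $Q\preceq I$, $\hat AQ=I+Q$ and $\hat A^{-1}\preceq Q\preceq2\hat A^{-1}$. For a pair $(r,u)$, define

$$R=\langle r,Qr\rangle,\quad X=-\langle r,Qu\rangle,\quad U=\langle u,(I+Q)u\rangle,\quad J=RU-X-X^2 .$$

Call the pair *good* if $|J|\le0.1$. Cauchy–Schwarz gives $X^2\le RU/2$, that is, $X^2-X\le J$. So a good pair has

$$-0.1\le X\le1.1,\qquad RU\le2.41,\qquad S:=\sqrt{1/4-J}\in[0.38,0.6].$$

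For a good pair, define $\Phi=R/(X+\frac12+S)$. Then

$$R/2.2\le\Phi\le1.3R,\qquad U\Phi=X+\tfrac12-S.\tag{4}$$

The initial pair $(r_0,0)$ has $J=0$. We follow the two updates in turn.

*Updating $u$.* Pass from $(r_j,u_{j-1})$ to $(r_j,u_j)$, and write $s=\|r_j\|^{-2}$. By (1), $X$ increases by $sR$ and $U$ increases by $s+2sX+s^2R$, while $R$ is fixed. Hence $J$ is unchanged and $1/\Phi$ increases by $s$.

*Updating $r$.* Pass from a good pair $(r_j,u_j)$ to $(r_{j+1},u_j)$. Drop the index $j$ on $u,h,e,w$. Let $\delta$ denote increments and let bars denote midpoint values. We have

$$1/w\ge0.995\langle u,\hat Au\rangle,\qquad \|u\|^2\le U\le2\|u\|^2,\qquad \|\hat Au\|_Q^2\le2\langle u,\hat Au\rangle .$$

These give $wU\le1.01$ and $\|h\|_Q\le1.43/\sqrt w$. Since $\langle\bar r,u\rangle=-1/2$,

$$\delta X=-w(U+\langle e,Qu\rangle),\qquad\delta R=-w(1+2\bar X)+2w\langle\bar r,Qe\rangle .$$

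Therefore

$$\delta J=U\,\delta R-(1+2\bar X)\,\delta X=2wU\langle\bar r,Qe\rangle+w(1+2\bar X)\langle e,Qu\rangle .$$

Here $-1.03\le\delta X\le0$, so $|1+2\bar X|\le3.2$. Also $\sqrt U\|\bar r\|_Q\le\sqrt{2.41}+0.715\sqrt{1.01}\le2.3$. It follows that

$$|\delta J|\le8\varepsilon_jwU\le16\varepsilon_jw\|u\|^2.$$

By (2) and induction, all pairs are good. Consequently $|\delta S|\le|\delta J|/0.76\le11\varepsilon_jwU$, and (4) yields $\delta\Phi\le-(1-12\varepsilon_j)w\le-0.88w$.

Let $\Phi_j$ and $\Phi_j'$ be the values of $\Phi$ at $(r_j,u_{j-1})$ and $(r_j,u_j)$. We have proved (a) and the first bound in (c). For (b), use $\Phi_j\|u_j\|^2\le1.3RU\le3.5$, with $R$ and $U$ taken at $(r_j,u_j)$.

*The rate.* Let $\lambda_j=\|r_j\|^2/w_j$, $\lambda=\max_{j<n}\lambda_j$ and $\omega_j=\langle r_j,r_{j+1}\rangle/w_j$. The recurrence gives

$$\omega_j=\lambda_j+\langle r_j,h_j\rangle=\|r_j\|^2\langle u_{j-1},h_j\rangle,\qquad \omega_{j-1}=\|r_j\|^2\langle u_j,h_{j-1}\rangle .$$

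Thus $\omega_0=0$. By the symmetry of $\hat A$ and the monotonicity of $\varepsilon_j$ and $\|u_j\|$,

$$\omega_j-\omega_{j-1}=\|r_j\|^2\big(\langle u_{j-1},e_j\rangle-\langle u_j,e_{j-1}\rangle\big)\le2\lambda\varepsilon_jw_j\|u_j\|^2.$$

So $\omega_j\le\lambda/100$. Since $\|h_j\|\le1.01\sqrt{L/w_j}$, we get $\lambda\le\lambda/100+1.01\sqrt{L\lambda}$. Hence $\lambda\le1.05L=2.1\kappa$. By the arithmetic-geometric mean inequality,

$$\frac{\Phi_{j+1}}{\Phi_j}\le\Big(1-\frac{\Phi_j'}{\|r_j\|^2}\Big)\Big(1-\frac{0.88w_j}{\Phi'_j}\Big)\le e^{-2\sqrt{0.88/\lambda_j}}\le e^{-1/\sqrt\kappa}.$$

*The length.* Undo the rescaling and let $W_j=\sum_{j\le i<n}t_i$. By (c), $W_j\le2\Phi_j$. By (b),

$$\ell\le\sqrt{14/\mu}\sum_{j<n}\frac{W_j-W_{j+1}}{\sqrt{W_j}}\le2\sqrt{14W_0/\mu}.$$

Finally, $W_0\le6E_0$. □

The next lemma says that the kernel of $A$ stays harmless until the residual is small.

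**Lemma 3.** *Let $0<\bar E\le E_0$ satisfy*

$$\frac\varepsilon\mu\log\frac{eE_0}{\bar E}+\frac{\nu\|g\|}{\sqrt{\mu\bar E}}\le c_0:=10^{-5}.$$

*If $E_j\ge\bar E$ for all $j<n$, then the first $n$ steps are controlled.*

*Proof.* We use the nondecreasing sequence $\varepsilon_j=\varepsilon+\mu\nu\|g\|\|u_j\|$ and argue by induction. The case $n=0$ is vacuous. Suppose that these $\varepsilon_j$ control the first $n$ steps, and that $E_j\ge\bar E$ for $j\le n$.

Since $\Pi A=0$, we have $\|\Pi h_i\|\le\varepsilon\|u_i\|$. So (3) gives $\|\Pi r_j\|\le\nu\|g\|$ for $j\le n$. By (1),

$$\|\Pi u_n\|\le\sum_{j\le n}\frac{\|\Pi r_j\|}{\|r_j\|^2}\le\nu\|g\|\|u_n\|^2 .$$

Hence $\|e_n\|\le\varepsilon_n\|u_n\|$. Lemma 2 gives $\|u_n\|^2\le21/(\mu\bar E)$, so $\varepsilon_n\le6c_0\mu$. It follows that $\varepsilon_nw_n\|u_n\|^2\le\varepsilon_n/(\mu-\varepsilon_n)\le7c_0$.

For $j<n$, use $w_j\le2(\Phi_j-\Phi_{j+1})$ and $\|u_j\|^2\le7/(\mu\Phi_j)$. Comparison with integrals gives

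$$\sum_{j<n}w_j\|u_j\|^2\le\frac{14}\mu\log\frac{9E_0}{\bar E},\qquad\sum_{j<n}w_j\|u_j\|^3\le\frac{28}\mu\sqrt{\frac7{\mu\Phi_n}}\le\frac{140}{\mu\sqrt{\mu\bar E}}.$$

Altogether, $\sum_{j\le n}\varepsilon_jw_j\|u_j\|^2\le200c_0\le1/200$. □

We now restore the truncation and the tests. Call a step $\eta$ *reliable* if

$$\|\eta\|\le C\|g\|/\mu,\qquad\mu\|\eta\|^2\le-C\,m(\eta),\qquad|m(\eta)-q(\eta)|\le-C\frac\varepsilon\mu\,m(\eta),\tag{5}$$

where $m(\eta)$ is the model value that the variant in use computes.

**Lemma 4.** *Let $\varepsilon\le c_0\mu$, and suppose that the first $n$ steps are controlled. In either variant, the following hold during the first $n$ iterations of tCG.*

*(a) Every iterate $\eta^i$ is reliable, and $\|g+A\eta^i-r_i\|\le19\varepsilon\sqrt{E_0/\mu}$.*

*(b) The boundary is not reached if $\Delta>19\|g\|/\mu$.*

*(c) If the model test returns $\eta^j$, then $E_j\le C(\varepsilon/\mu)^2E_0$.*

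*Proof.* All curvatures $\langle u_j,h_j\rangle$ are positive, so $0<t_j\le w_j$. Let $\ell_j=\sum_{i<j}t_i\|u_i\|$. The computed norm of $\eta^j$ is at most $\ell_j$. For the recursive variant, this follows by induction from $\sum_{i<j}t_is_i\le\ell_j\|u_j\|$. So (3) gives (b).

Parametrize the polygon $\eta^0,\eta^1,\dots$ by arc length, and interpolate $r$ linearly along it. Both $r-g-A\eta$ and $H[\eta]-A\eta$ start at zero and are $\varepsilon$-Lipschitz in arc length. With (3), this gives the second claim in (a). It also shows, in both variants, that $m-q$ changes by at most $\frac\varepsilon2(\ell_{j+1}^2-\ell_j^2)$ along segment $j$.

By (1), $\langle r_j+th_j,u_j\rangle=-1+t/w_j$. Integrating over $[0,t_j]$, we get

$$q(\eta^{j+1})-q(\eta^j)\le-\tfrac12t_j+\tfrac\varepsilon2(\ell_{j+1}^2-\ell_j^2).$$

Hence

$$m(\eta^{j+1})-m(\eta^j)\le-\tfrac12t_j+\varepsilon(\ell_{j+1}^2-\ell_j^2)\le-t_j\big(\tfrac12-2\varepsilon\ell_{j+1}\|u_j\|\big).\tag{6}$$

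Summing the first bound and using (3) gives $-m(\eta^i)\ge(\mu/112-\varepsilon)\ell_i^2$. Since $\|\eta^i\|\le\ell_i$ and $|m(\eta^i)-q(\eta^i)|\le\varepsilon\ell_i^2/2$, the iterate is reliable.

If the model test triggers, (6) forces $\|u_j\|\ge1/(4\varepsilon\ell_{j+1})$. Then (c) follows from $E_j\le21/(\mu\|u_j\|^2)$ and (3). □

To cover the customary cap $N=d$, we compare with exact CG, in the manner of Cohen [7].

**Lemma 5.** *Let $\varepsilon\le\mu$. If the first $n\ge d$ steps are controlled, then $\|r_n\|\le K(\varepsilon\|g\|+\|\Pi g\|)$, where $K$ depends only on $d,\mu,L$.*

*Proof.* Let $v_j=\|r_j\|^2u_j$ be the usual directions. One step maps $(r,v,e)$, where now $e=H[v]-Av$, to

$$r^+=r+\frac{\|r\|^2}{\langle v,Av+e\rangle}(Av+e),\qquad v^+=-r^++\frac{\|r^+\|^2}{\|r\|^2}v.$$

Let $(\tilde r_j,\tilde v_j)$ be the exact CG sequence for $A$ and $g-\Pi g$. It lies in the range of $A$ and reaches zero within $d$ steps. It satisfies the standard bounds $\|\tilde r_j\|\le\|\tilde v_j\|\le\sqrt\kappa\|\tilde r_j\|\le\kappa\|g\|$.

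The step map is homogeneous of degree one, and $\langle\tilde v_j,A\tilde v_j\rangle\ge\mu\|\tilde r_j\|^2$. So it is Lipschitz on the ball of radius $a\|\tilde r_j\|$ around $(\tilde r_j,\tilde v_j,0)$, where $a>0$ and the Lipschitz constant depend only on $\mu,L$.

Let $D_j$ be the distance from $(r_j,v_j,H[v_j]-Av_j)$ to this center. For some $K'=K'(\mu,L)$, we have $D_0\le K'(\varepsilon\|g\|+\|\Pi g\|)$, and $D_{j+1}\le K'(D_j+\varepsilon\|g\|)$ as long as $D_j<a\|\tilde r_j\|$. There is a first $j\le d$ with $D_j\ge a\|\tilde r_j\|$. At that index, $\|r_j\|\le(1+1/a)D_j$. Lemma 2 gives $\|r_n\|\le3\sqrt\kappa\|r_j\|$, which completes the proof. □

The next two statements allow a preconditioner. Put $N(\tau)=C\sqrt\kappa\log(e\kappa/\tau)$, and let $K$ denote constants that depend only on $d,\mu,L,\beta_P$.

**Proposition 1.** *Let $\tau\in(0,1)$ satisfy*

$$\frac\varepsilon\mu\log\frac{e\kappa}\tau+\frac{\nu\sqrt\kappa}\tau\le c.\tag{7}$$

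*In either variant, tCG stops within $N(\tau)$ iterations and its output $\eta$ is reliable. If $\Delta>C\|g\|/\mu$, then $\eta$ is not a boundary point. Whenever $\eta$ is not a boundary point,*

$$\|g+A\eta\|\le\begin{cases}(\tau+C\sqrt\kappa\,\varepsilon/\mu)\|g\|&\text{if }N\ge N(\tau),\\ \tau\|g\|+K(\varepsilon\|g\|+\|\Pi g\|)&\text{if }N\ge d.\end{cases}$$

**Proposition 2.** *Let $A$ be invertible, $\varepsilon\le c\mu$, $\tau\in(0,1)$ and $\eta_*=-A^{-1}g$. For the recursive variant, also assume (7). Then the output $\eta$ is reliable. If $\Delta>C\|g\|/\mu$, then*

$$\|\eta-\eta_*\|_A\le\big(C\varepsilon/\mu+3e^{-cN/\sqrt\kappa}+\sqrt\kappa\,\tau\big)\|\eta_*\|_A .$$

*If $N\ge d$, the exponential term may be replaced by $K\varepsilon$.*

*Proof of both.* First let $P=\mathrm{Id}$.

Assume (7). Iteration $j$ is executed only if $\|r_j\|>\tau\|g\|$. By Lemma 3 with $\bar E=\tau^2\|g\|^2/L$, all executed steps are controlled. Lemma 2 gives $\|r_j\|^2\le9\kappa e^{-j/\sqrt\kappa}\|g\|^2$, which bounds their number. Lemma 4(a,b) gives reliability and the claim about the boundary.

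The other exits are the residual test, the model test and the end of the loop. The model test is covered by Lemma 4(c). The end of the loop is excluded if $N\ge N(\tau)$, and is covered by Lemma 5 if $N\ge d$. In each case, Lemma 4(a) converts the bound on $r_i$ into one on $g+A\eta^i$. This proves Proposition 1.

For Proposition 2, let $\gamma=\varepsilon/\mu$ and $z(\eta)=\|\eta-\eta_*\|_A/\sqrt{E_0}$, noting that $E_0=\|\eta_*\|_A^2$. After $i$ controlled, untruncated steps, Lemma 4(a) gives

$$z(\eta^i)\le\sqrt{E_i/E_0}+19\gamma.$$

If all executed steps are controlled, the same list of exits proves the claim. At the end of the loop we use either $E_N\le9e^{-N/\sqrt\kappa}E_0$ or Lemma 5.

Otherwise, we are in the direct variant. By Lemma 3 with $\bar E=\gamma^2E_0$, there is a first executed iteration $j$ with $E_j<\bar E$, and the steps before it are controlled. So $z(\eta^j)\le20\gamma$. The model test ensures that the output satisfies $m(\eta)\le m(\eta^j)$.

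For any $\xi$, the values of $m-q$ at $\xi$ and $\eta_*$ differ by at most $\frac\varepsilon2(\|\xi\|+\|\eta_*\|)\|\xi-\eta_*\|$. With $z=z(\xi)$, this gives

$$(1-\gamma)z^2-2\gamma z\le\frac{2(m(\xi)-m(\eta_*))}{E_0}\le(1+\gamma)z^2+2\gamma z .$$

Applying this to $\eta^j$ and to $\eta$ yields $z(\eta)\le25\gamma$. Then $\mu\|\eta\|^2\le2E_0$, $|m(\eta)-q(\eta)|\le\gamma E_0$ and $-m(\eta)\ge E_0/4$. So $\eta$ is reliable.

For general $P$, replace $r,\eta,H,A$ by $P^{1/2}r$, $P^{-1/2}\eta$, $P^{1/2}HP^{1/2}$, $P^{1/2}AP^{1/2}$. This gives the unpreconditioned iteration, with the same model values and energy norms. The parameters $\mu,L,\varepsilon,\nu$ worsen by at most fixed powers of $\beta_P$. For $\nu$, recall that $\|\Pi g\|$ is the distance from $g$ to the range of $A$.

Only the residual test differs, and we used it in two ways. Before it triggers, the transformed relative residual exceeds $\tau/\beta_P$. When it triggers, $\|r_i\|\le\tau\|g\|$ in the original variables. So the proofs apply with adjusted constants. □

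## 4 Finite differences are nearly linear: local rates

**Assumption 4.** The iterates have an accumulation point $x^*$ that is a local minimizer, with value $f^*$. Near $x^*$, the Hessian is Lipschitz continuous, its norm is at most $L$, and the PŁ condition $\|\operatorname{grad}f\|^2\ge2\mu(f-f^*)$ holds with $0<\mu\le L$.

**Assumption 5.** The transporter is $C^1$ near $(x^*,x^*)$, and $\alpha_k\le\bar\alpha$. For $x$ near $x^*$ and $\|v\|\le\bar\alpha$, the map $G_x$ is $C^1$ and $\|\mathrm DG_x(v)-\mathrm DG_x(0)\|\le M\|v\|$.

Given Assumption 4, the requirement on $G_x$ holds for small $\bar\alpha$ whenever the transporter is $C^2$. We call $x^*$ *nondegenerate* if $\operatorname{Hess}f(x^*)$ is invertible. Write $F_k=f(x_k)-f^*$, which decreases to zero. Constants in $O(\cdot)$ may depend on the problem.

**Lemma 6.** *Under Assumptions 4 and 5, let $x$ be near $x^*$, let $g=\operatorname{grad}f(x)$, and let $H$ be the difference operator at $x$ with step $\alpha\le\bar\alpha$. There is a symmetric $A$, with nonzero eigenvalues in $[\mu,L]$ and pseudo-inverse $A^\dagger$, such that:*

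*(a) $H-A$ is $\varepsilon$-Lipschitz, with $\varepsilon=2M\alpha+O(\|g\|)$.*

*(b) $\|\Pi g\|=O(\|g\|^2)$ and $f(x)-f^*=\frac12\langle g,A^\dagger g\rangle+O(\|g\|^3)$.*

*(c) For $\|\eta\|=O(\|g\|)$ and $x^+=\mathrm{Retr}_x\eta$,*

$$f(x^+)=f(x)+q(\eta)+O(\|g\|\|\eta\|^2),\qquad\|\operatorname{grad}f(x^+)\|=\|g+A\eta\|+O(\|g\|^2).$$

*(d) If $x^*$ is nondegenerate, then $A$ is invertible and, for the same $\eta$,*

$$\sqrt{2(f(x^+)-f^*)}=\|\eta+A^{-1}g\|_A+O(\|g\|^2).$$

*Proof.* Let $\mathcal S$ be the set of local minimizers with value $f^*$. We use two consequences of the PŁ condition for $C^2$ functions [13, §2]. Near $x^*$, we have $\mu\operatorname{dist}(x,\mathcal S)\le\|g\|$. At points of $\mathcal S$ near $x^*$, the nonzero eigenvalues of the Hessian are at least $\mu$.

Let $y\in\mathcal S$ be nearest to $x$, and let $\Gamma$ be parallel transport from $y$ to $x$. Set $\xi=\Gamma\,\mathrm{Log}_yx$ and $A=\Gamma\operatorname{Hess}f(y)\Gamma^{-1}$. Then $\|\xi\|\le\|g\|/\mu$, and Taylor expansion gives

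$$\operatorname{Hess}f(x)=A+O(\|g\|),\quad g=A\xi+O(\|g\|^2),\quad f(x)-f^*=\tfrac12\langle\xi,A\xi\rangle+O(\|g\|^3).$$

This proves (b).

The pullback $f\circ\mathrm{Retr}_x$ has a Lipschitz Hessian near $0$, equal at $0$ to $\operatorname{Hess}f(x)+O(\|g\|)$. The singular values of $\mathrm{D}\mathrm{Retr}_x(\eta)$ are $1+O(\|\eta\|)$. This proves (c). For (d), expand $f$ at $y$ and use $\Gamma\,\mathrm{Log}_yx^+=\xi+\eta+O(\|g\|^2)$.

For (a), the product rule gives $\mathrm DG_x(0)=\operatorname{Hess}f(x)+O(\|g\|)$. So $B(v)=G_x(v)-G_x(0)-Av$ satisfies $\|\mathrm DB\|\le\varepsilon/2$ on the ball of radius $\alpha$. With $\hat\eta=\eta/\|\eta\|$, the derivative of $H-A$ at $\eta\neq0$ in direction $v$ is

$$\langle v,\hat\eta\rangle B(\alpha\hat\eta)/\alpha+\mathrm DB(\alpha\hat\eta)[v-\langle v,\hat\eta\rangle\hat\eta].$$

Its norm is at most $\varepsilon\|v\|$, and $H-A$ is continuous at $0$. □

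The next lemma is the Łojasiewicz capture argument, as in [2, 14].

**Lemma 7.** *Under Assumptions 1–5, suppose that $\eta_k$ is reliable, with $\varepsilon\le c\mu$, for all large $k$ such that $x_k$ lies in a fixed neighborhood of $x^*$. Then $x_k\to x^*$. Moreover, all steps are eventually accepted, and $\Delta_k/\|g_k\|\to\infty$.*

*Proof.* By Theorem 1, $g_k\to0$. For the indices in question, (5) and Lemma 6(c) give $|\rho_k-1|\le C\varepsilon/\mu+O(\|g_k\|)\le1/2$. So the step is accepted and the radius is not reduced.

Lemma 1(ii) and (5) give $\|\eta_k\|=O(\min(\Delta_k,\|g_k\|))$. By Lemma 1(i) and the PŁ condition,

$$\operatorname{dist}(x_k,x_{k+1})=O\Big(\frac{F_k-F_{k+1}}{\|g_k\|}\Big)=O\big(\sqrt{F_k}-\sqrt{F_{k+1}}\big).$$

Thus any run of iterates inside the neighborhood that starts at index $k$ has length $O(\sqrt{F_k})$. Choose $k$ large with $x_k$ close to $x^*$. Then the sequence never leaves the neighborhood and has finite length, so it converges to $x^*$. The radii are eventually nondecreasing. □

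**Theorem 2.** *Under Assumptions 1–5, let $x^*$ be nondegenerate and let $M\alpha_k\le c\mu$ for large $k$. For the recursive variant, also assume that $\alpha_k\log\|g_k\|\to0$. Then $x_k\to x^*$ and, for large $k$,*

$$\sqrt{F_{k+1}/F_k}\le C\,\frac{M\alpha_k}\mu+3e^{-cN_k/\sqrt\kappa}+O\big(\|g_k\|^{\min(\theta,1)}\big).$$

*If $N_k\ge d$, the exponential term may be replaced by $O(\alpha_k)$. Convergence is then superlinear whenever $\alpha_k\to0$, and quadratic if $\alpha_k=O(\|g_k\|)$ and $\theta\ge1$.*

*Proof.* By Lemma 6, Proposition 2 applies for large $k$ when $x_k$ is near $x^*$. Lemma 7 gives convergence, acceptance and $\Delta_k>C\|g_k\|/\mu$. Combine Proposition 2 with Lemma 6(d), applied to $\eta=0$ and to $\eta=\eta_k$. □

**Theorem 3.** *Under Assumptions 1–5, let $\theta\in(0,1)$. Suppose that, for large $k$,*

$$M\alpha_k\le c\,\frac{\mu}{\sqrt\kappa}\,\|g_k\|^\theta\qquad\text{and}\qquad N_k\ge\min\big(d,N(\tau_k)\big).$$

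*Then, in either variant, $x_k\to x^*$ and*

$$\|g_{k+1}\|=O(\|g_k\|^{1+\theta}).$$

*If $N_k\ge N(\tau_k)$ for large $k$, there is an index from which $\|g_{k+1}\|\le2\|g_k\|^{1+\theta}$ and from which reaching $\|g_k\|\le\epsilon<1$ takes at most $C\sqrt\kappa\log(1/\epsilon)$ gradient evaluations.*

*Proof.* For large $k$, we have $\tau_k=\|g_k\|^\theta$ and $\|g_k\|=o(\tau_k)$. If $x_k$ is near $x^*$, Lemma 6(a,b) bounds both $\varepsilon/\mu$ and $\nu$ by $(38c+o(1))\tau_k/\sqrt\kappa$. So (7) holds when the present constant $c$ is small enough.

By Proposition 1 and Lemma 7, $x_k\to x^*$, and the steps are eventually accepted and are not boundary points. The residual bounds of Proposition 1, together with Lemma 6(b,c), give both estimates on $\|g_{k+1}\|$.

For the cost, let $l_k=\log(1/\|g_k\|)$. Once $\tau_k\le1/(4\kappa)$, we have $l_{k+1}-l_k\ge\theta l_k/2$. Iteration $k$ then uses at most $2N(\tau_k)+1\le C\sqrt\kappa\,\theta l_k$ gradients. By telescoping, the sum of $\theta l_k$ over these indices with $\|g_k\|>\epsilon$ is at most $3\log(1/\epsilon)$. □

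The dimension enters these proofs only through Lemma 5. So if $N_k\ge N(\tau_k)$, the required smallness of $\|g_k\|$ depends on the algorithm's parameters and the constants in the assumptions and Lemma 6, but not otherwise on $d$.

**Corollary 1.** *Let $\mathcal M$ be compact, $f$ be $C^3$ and the transporter be $C^2$. Under Assumption 2, run either variant with $\alpha_k=\min(\bar\alpha,\|g_k\|)$, $N_k=d$ and $\theta\in(0,1)$. Then $g_k\to0$ from every initial point. If some accumulation point is a local minimizer satisfying the PŁ condition, then the iterates converge to it and $\|g_{k+1}\|=O(\|g_k\|^{1+\theta})$.*

*Proof.* Compactness gives Assumptions 1, 3 and 5, and $\alpha_k=o(\|g_k\|^\theta)$. Apply Theorems 1 and 3. □

With a constant step at a non-isolated minimizer, (7) eventually fails. The method still has a linear rate that does not depend on the conditioning.

**Theorem 4.** *Under Assumptions 1–5, suppose that the direct variant converges to $x^*$. If $M\alpha_k\le c\mu/\kappa$ and $N_k\ge C\sqrt\kappa\log(e\kappa)$ for large $k$, then*

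$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le(1-\rho'/2)^{1/4}.$$

*Proof.* Take $k$ large. Lemma 6(b) gives $\|g_k\|^2\le3LF_k$. Let $\eta'$ be the output of tCG with the larger tolerance $\tau'=1/(20\sqrt\kappa)$, which satisfies (7). The actual run passes through $\eta'$, so $m_k(\eta_k)\le m_k(\eta')$.

If $\eta'$ is a boundary point, then $\eta_k=\eta'$ is reliable, and $\rho_k\ge1/2$ as in Lemma 7. Otherwise, Proposition 1 shows that $z=g_k+A\eta'$ has norm at most $\|g_k\|/(10\sqrt\kappa)$. Then

$$q(\eta')=\tfrac12\langle z,A^\dagger z\rangle-\tfrac12\langle g_k,A^\dagger g_k\rangle+\langle\Pi g_k,\eta'\rangle\le-0.9F_k .$$

By (5), this implies

$$-m_k(\eta_k)\ge F_k/2.\tag{8}$$

Let $T_k=C\sqrt{LF_k}/\mu$, with $C$ large enough that $\Delta_k\ge T_k$ excludes the boundary case. If $\Delta_k\le4T_k$, the model error at $\eta_k$ is at most

$$\big(\varepsilon/2+O(\|g_k\|)\big)\,16\beta_PT_k^2\le F_k/4 .$$

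So in both cases, $\Delta_k\le4T_k$ implies $\rho_k\ge1/2$, and the radius is not reduced. Since $T_k$ decreases to zero, we have $\Delta_k\ge T_k$ for all $k$ from some $k_0$ on. Hence (8) holds from $k_0$ on.

Suppose that $a$ of the $n$ iterations starting at $k_0$ are accepted. Then

$$F_{k_0+n}\le(1-\rho'/2)^aF_{k_0},\qquad T_{k_0+n}\le\Delta_{k_0+n}\le\bar\Delta\,2^a4^{a-n}.$$

Use the first bound if $a\ge n/2$, and the second otherwise. Either way, $\sqrt{F_{k_0+n}}=O\big((1-\rho'/2)^{n/4}\big)$. □

## 5 Lower bounds on the local rates

Both examples are Euclidean, with the standard retraction and transporter and with $P_k=\mathrm{Id}$. The first shows the effect of a fixed difference step that is familiar from Newton's method [9].

**Proposition 3.** *Let $f(x)=\frac\mu2\|x\|^2+\frac M6\|x\|^3$ on $\mathbb R^d$, and start either variant at a small enough $x_0\ne0$. If $\alpha_k=\alpha$ is constant, then*

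$$\frac{\|x_{k+1}\|}{\|x_k\|}\to\frac{M\alpha}{2\mu+M\alpha}.$$

*If $\alpha_k=\|g_k\|^p$ with $0<p<1$, then the order of convergence is exactly $1+p$.*

*Proof.* Suppose that $s=\|x_k\|<\min(\alpha_k/4,\Delta_0)$. Then $H_k[-g_k]=-\chi g_k$, where

$$\chi=\mu+\frac{M}{2\alpha_k}\big(s^2+(\alpha_k-s)^2\big)\ge\mu+Ms.$$

So tCG returns $-g_k/\chi$, whose norm is less than $s$. Since $\chi$ bounds the Hessian along this step, $\rho_k\ge1$ and the radius is not reduced. We obtain

$$x_{k+1}=\frac{M(\alpha_k-s)(\alpha_k-2s)}{2\alpha_k\chi}\,x_k .$$

The factor lies in $(0,1)$, so the condition on $s$ persists and $x_k\to0$. Both claims follow because $s/\alpha_k\to0$. □

At non-isolated minimizers, the loss is greater. The difference operator can show negative curvature along the set of minimizers, and progress is then limited by how fast the radius can shrink.

**Theorem 5.** *On $\mathbb R^2$, let*

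$$f(z)=\tfrac12\,\omega^2\exp\big(3z_1+\tfrac23\omega\big),\qquad\omega=z_2-z_1^2 .$$

*This function satisfies the PŁ condition near the origin. There are $c_1,C_1>0$ with the following property. Run the direct variant with $N_k\ge2$ and*

$$\max\big(\|g_k\|^\theta,\ C_1\|g_k\|^{1/2}\big)\le\alpha_k\le c_1 .$$

*Then every run that starts close enough to the origin, off the parabola $\omega=0$, is infinite and converges to a minimizer, yet*

$$\limsup_{k\to\infty}\,4^k\|g_k\|/\alpha_k>0.$$

For every constant $\alpha\le c_1$, this gives $\limsup\|g_k\|^{1/k}\ge1/4$. For $\alpha_k=\|g_k\|^p$ with $0<p\le\theta$ and $p<1/2$, it gives $\limsup\|g_k\|^{1/k}\ge1/16$. So for $\theta<1/2$, the requirement in Theorem 3 that $\alpha_k$ be a small multiple of $\|g_k\|^\theta$ cannot be relaxed even to $\alpha_k\le\|g_k\|^\theta$.

*Proof.* At the current iterate $z$, use orthonormal coordinates centered at the nearest point of the parabola. Take the axes tangent and normal to it, close to the standard ones. The iterate is then $(0,\gamma)$, and we let $\sigma=\operatorname{sign}\gamma$. Below, $o(1)$ tends to zero uniformly as $\|z\|+\alpha+|\gamma|/\alpha^2\to0$. The choice of $c_1$, $C_1$ and the initial point makes it as small as needed.

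In these coordinates, near the center, $f(v)=\frac12a(v)(v_2-\psi(v_1))^2$. The functions $a$ and $\psi$ are smooth, with

$$a(0)=1+o(1),\quad\nabla a(0)=(3,\tfrac23)+o(1),\quad\psi(0)=\psi'(0)=0,\quad\psi''(0)=2+o(1).$$

Hence $f(z)=(\frac12+o(1))\gamma^2$ and $g=(0,a(0)\gamma)+O(\gamma^2)$, which gives the PŁ condition. Moreover,

$$H[v]=\frac{\|v\|}\alpha\nabla f\big(\alpha v/\|v\|\big)+O(|\gamma|\|v\|).$$

Differentiating the product form of $f$, we find

$$H[-g/\|g\|]=\big(\tfrac32\alpha,\ -\sigma a(0)+\alpha\big)+o(\alpha),\tag{9}$$

$$\langle v,H[v]\rangle=(v_2-\alpha|v_1|)(v_2-2\alpha|v_1|)+o(v_2^2+\alpha^2v_1^2)\quad\text{if }|v_2|=O(\alpha|v_1|).\tag{10}$$

*The inner iterations.* Assume for now that $\Delta\ge4\sqrt{2f(z)}$, so that $\Delta\ge3|\gamma|$. By (9), the first inner step is interior, with

$$\eta^1=\big(O(\gamma^2),\ -\gamma-(1+o(1))\alpha|\gamma|\big),\qquad m(\eta^1)=-(\tfrac12+o(1))\gamma^2 .$$

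The residual $r_1$ is orthogonal to $g$, and its first component is $(\frac32+o(1))\alpha|\gamma|$. Since $\tau\le\alpha$, the residual test does not trigger. The second iteration moves along

$$\eta(t)=\eta^1+t\,\big(-1,\ -(\tfrac32+o(1))\sigma\alpha\big),\qquad t\ge0 .$$

By (10), the curvature in this direction is $(\chi_\sigma+o(1))\alpha^2$, where $\chi_{1}=35/4$ and $\chi_{-1}=-1/4$. Put $s=\alpha t/|\gamma|$. For $s\ge1/10$, (10) also gives

$$m(\eta(t))/\gamma^2=-\tfrac12+\tfrac32\sigma s+\tfrac12\chi_\sigma s^2+o\big((1+s)^2\big).\tag{11}$$

*Case $\gamma>0$.* The full second step has $s=6/35+o(1)$. By (11), it would increase the model. So tCG stops in its second iteration and returns some $\eta(t)$ with $0\le s\le1/5$. The trial point has negative second coordinate, and so lies strictly below the parabola.

*Case $\gamma<0$.* The curvature is negative, so the second step goes to the boundary, with $t\ge\Delta/2$. If $s\ge1/\rho'$, then (11) gives $-m(\eta(t))\ge\frac32s\gamma^2$. This step passes the model test. It is then rejected, because $f\ge0$ implies $\rho\le(1+o(1))/(3s)<\rho'$. Acceptance therefore requires $s<1/\rho'$, and hence

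$$\Delta\le\frac{2|\gamma|}{\rho'\alpha}.\tag{12}$$

An accepted point is not on the parabola. Indeed, $z+\eta^1$ lies strictly below it. The point $z+\eta(t)$ lies strictly above it, because $\frac32|\gamma|\le t=o(\alpha)$.

*The whole run.* The inequality $\Delta\ge4\sqrt{2f}$ holds initially. If it holds and $\Delta\le16\sqrt{2f}$, then the model error is $O(\alpha\gamma^2)$. In that case $\rho=1+o(1)$, so the step is accepted and the radius is not reduced. Thus the inequality persists, and infinitely many steps are accepted.

Each accepted step multiplies $f$ by at most $1-\rho'/2$, and has length $O(|\gamma|/\alpha)=O(f^{1/4})$. So the run stays near the origin and converges to a minimizer.

An accepted step from $\gamma>0$ leads to $\gamma<0$. Hence infinitely many accepted steps start from $\gamma<0$. For these, (12) and $\Delta_k\ge4^{-k}\Delta_0$ give the claim. □

## 6 Conclusion

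Both variants of RTR-FD are globally convergent. With a constant difference step, the local rate is in general only linear. At nondegenerate minimizers the factor is of order $M\alpha/\mu$, which is consistent with the fast convergence observed in [3]. At non-isolated minimizers, reducing a constant $\alpha$ need not help. The rule $\alpha_k=\min(\bar\alpha,\|g_k\|)$ needs no problem constants and gives superlinear convergence in both settings when $\theta<1$.

Two points remain open. We have shown that the threshold on $\alpha_k$ in Theorem 3 is sharp only for $\theta<1/2$. Also, Theorem 4 assumes convergence of the iterates, whereas Theorems 2 and 3 prove it.
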